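# The Projection Complexity of Nondegenerate Feasibility Problems with a Hidden Projective Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Wang, Tang and Toh gave an alternating projection method that finds a zero of a smooth mapping in a closed, possibly non-regular set. It converges quadratically near nondegenerate points, and it evaluates a *projective mapping* of the set. We determine the cost of the problem when this mapping exists but the set is accessible only through projections. We assume a Hölder continuous projective mapping, uniform problem constants and a sufficiently small initial residual. In every fixed dimension $n\ge5$, the worst-case number of projections needed for accuracy $\varepsilon$ is then $\Theta(\sqrt{\log(1/\varepsilon)})$, compared with $O(\log\log(1/\varepsilon))$ when the mapping is available. The lower bound covers randomized methods with unlimited memory. It already holds for a linear constraint and a constant projective mapping. The upper bound is attained by a deterministic alternating projection method that learns a substitute for the mapping.

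## 1 Introduction

We study how many projections are needed to solve the problem
$$\text{find } x\in\mathcal K:=\mathcal X\cap\mathcal M,\qquad \mathcal M:=\{x\in\mathbb R^n: c(x)=0\}. \tag{1.1}$$
Here $\mathcal X\subseteq\mathbb R^n$ is closed, and $c:\mathbb R^n\to\mathbb R^p$ has a locally Lipschitz gradient $\nabla c(x)\in\mathbb R^{n\times p}$. Following Xiao, Wang, Tang and Toh [11], we assume that $\mathcal X$ has a projective mapping.

**Assumption 1.1.** There is a continuous mapping $Q:\mathcal X\to\mathbb R^{n\times n}$, called a projective mapping, such that for all $x\in\mathcal X$:

1. $Q(x)$ is symmetric positive semidefinite, and its null space is the span of the limiting normal cone $\mathcal N_{\mathcal X}(x)$.
2. $\operatorname{dist}(x+Q(x)d,\mathcal X)\le\rho(x)\|d\|^2$ for $\|d\|\le1$, where $\rho$ is locally bounded.

A point $x\in\mathcal K$ is *nondegenerate* if $\nabla c(x)^\top$ maps the lineality space of the Clarke tangent cone of $\mathcal X$ at $x$ onto $\mathbb R^p$. Near such a point, the iteration
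$$x^+\in\Pi_{\mathcal X}\Big(x-Q(x)\nabla c(x)\big(\nabla c(x)^\top Q(x)\nabla c(x)+\|c(x)\|I_p\big)^{-1}c(x)\Big) \tag{1.2}$$
converges quadratically [11, Theorem 3.9]. No regularity of $\mathcal X$ is required.

Other methods for (1.1) differ in the information they use. Classical alternating projections use only nearest points and converge linearly under transversality [5], even for arbitrary closed sets [3]. Pang obtains superlinear rates by accumulating the normals that projections produce. His results concern convex sets [7], and super-regular sets under further conditions [8]. For a manifold and an affine space, Schost and Spaenlehauer [10] obtain quadratic convergence under transversality, and Zheng and Chen [13] under intrinsic transversality. Both methods evaluate the tangent or normal spaces of the manifold.

Each of these fast methods thus needs either a regular set or an explicit description of its tangent directions. In [11] the description is $Q$, which is derived by hand for each set. This leads to our question.

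> If a projective mapping exists, can its quadratic rate be recovered from projections alone? If not, what is the best possible rate?

### 1.1 Motivation

Projecting a point outside $\mathcal X$ produces a normal vector, and the normals span the null space of $Q$. One might therefore expect about $n$ projections to replace one evaluation of $Q$. We show that this is correct for prox-regular sets with Hölder continuous $Q$.

For a non-regular set, however, some normal directions may appear only in very thin regions. Bisection finds such a region of relative width $2^{-r}$ with $O(r)$ projections. A method that does not find it may gain only $O(r)$ correct digits per step. Balancing the two effects suggests that $k$ projections yield about $k^2$ digits, whereas (1.2) yields about $2^k$.

To turn this into a lower bound, we construct a family of disjoint planar sets whose squared distance functions are uniformly close. We use them as slices of a set in $\mathbb R^5$. A projection then stays in the slice of the query, unless the query hits one of the thin gaps between slices.

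### 1.2 Contribution

Our results concern the class of Definition 2.1. It consists of the problems of [11] with uniform constants, a Hölder continuous $Q$, and a nearly feasible starting point.

- **Lower bound (Theorem 3.7).** For $n\ge5$, every randomized method that accesses $\mathcal X$ only by projections needs $\Omega(\sqrt{\log(1/\varepsilon)})$ of them in the worst case. In the hard instances $c$ is linear and $Q$ is a constant orthogonal projector.
- **No order above one (Corollary 3.8).** Take any deterministic iteration $x\mapsto\Phi(x)$ that accesses $\mathcal X$ through a bounded number of projections per step. There is one such instance in $\mathbb R^5$ on which it satisfies no local error estimate of order $q>1$.
- **Matching upper bound (Theorem 4.3).** A deterministic method reaches accuracy $\varepsilon$ with $24\sqrt{n\log_2(1/\varepsilon)}$ projections and never evaluates $Q$.

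The table gives the worst-case number of projections needed to reduce a small residual $e$ to $e^2$. The dimension $n\ge5$ and the class constants are fixed.

| Access to $\mathcal X$ | Further assumption | Projections |
|---|---|---|
| $\Pi_{\mathcal X}$ and $Q$ | none | $O(1)$, by [11] |
| $\Pi_{\mathcal X}$ only | prox-regularity | $O(1)$, by Corollary 4.4 |
| $\Pi_{\mathcal X}$ only | none | $\Theta(\sqrt{\log(1/e)})$, by Theorems 3.7 and 4.3 |

Hence the projective mapping is essential for the extension to non-regular sets that distinguishes [11] from its predecessors.

### 1.3 Organization

Section 2 fixes the problem class and the oracle model. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 lists what remains open.

## 2 Preliminaries

We write $\mathbb B(x;r)$ for a closed Euclidean ball and $\Pi_{\mathcal C}(x)$ for the set of points of $\mathcal C$ nearest to $x$. Logarithms are to base 2. Normal cones are as in [9]. In particular, $x-y\in\mathcal N_{\mathcal X}(y)$ whenever $y\in\Pi_{\mathcal X}(x)$. An *$r$-net* of a set is a subset that comes within distance $r$ of each of its points.

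**Definition 2.1.** Let $B\ge3$, $\nu\in(0,1]$ and $\delta>0$. The class $\mathcal F(n,B,\nu,\delta)$ consists of the triples $(\mathcal X,c,x_0)$ that satisfy Assumption 1.1, have $x_0\in\mathcal X$ and $\|c(x_0)\|\le\delta$, and obey the following bounds on $U:=\mathbb B(x_0;1/B)$.

1. $\nabla c$ is bounded by $B$ and $B$-Lipschitz on $U$.
2. For all $x,y\in\mathcal X\cap U$,
$$\|Q(x)\|\le B,\quad \rho(x)\le B,\quad \nabla c(x)^\top Q(x)\nabla c(x)\succeq B^{-1}I_p,\quad \|Q(x)-Q(y)\|\le B\|x-y\|^\nu .$$

Suppose that $Q$ is locally Hölder continuous, as all the formulas in [11, Table 2] are. By [11, Lemma 3.1], all starting points in $\mathcal X$ close to a nondegenerate point then give members of one such class. The estimates in [11, Section 3.2] show that (1.2) satisfies $\|c(x^+)\|\le C_B\|c(x)\|^2$ uniformly over the class when $\delta$ is small.

We use a black-box model in the sense of Nemirovsky and Yudin [6].

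**Definition 2.2.** A *projection method* knows $x_0$, the whole mapping $c$ and the class constants. It adaptively queries arbitrary points $y\in\mathbb R^n$ and receives one element of $\Pi_{\mathcal X}(y)$ for each. Its decisions are measurable and may be randomized. The error of its output $\hat x$ is
$$\operatorname{err}(\hat x):=\|c(\hat x)\|+\operatorname{dist}(\hat x,\mathcal X).$$
We denote by $\operatorname{Comp}(n,B,\nu,\delta,\varepsilon)$ the least $k$ for which some method with at most $k$ queries achieves $\operatorname{err}(\hat x)\le\varepsilon$ with probability at least $1/2$. This is required on every member of $\mathcal F(n,B,\nu,\delta)$, however ties between nearest points are broken.

In Section 3, the oracle returns the lexicographically first nearest point.

## 3 Lower complexity bound

Section 3.1 constructs the planar sets, and Section 3.2 assembles them into a random instance. Section 3.3 analyzes adaptive queries to that instance, and Section 3.4 treats local iterations.

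### 3.1 Constants and a family of planar sets

Set
$$\Lambda=2^{20},\qquad \ell_j=\Lambda^{-2j^2},\qquad R_j=\Lambda^{2j}\ell_j,\qquad L_j=\Lambda^{3j}\ell_j .$$
For $j\ge1$ these constants satisfy
$$\ell_{j+1}=\Lambda^{-4j-2}\ell_j,\quad R_{j+1}=\Lambda^{-2j}\ell_j,\quad L_{j+1}=\Lambda^{1-j}\ell_j,\quad \sum_{i\ge j}\Lambda^{3i}\ell_i^2\le R_j^2. \tag{3.1}$$
Fix an integer $m\ge1$. An *address* is a sequence of bits $\alpha=(\alpha_j)_{j\ge m}$.

We build a tree of *cells* $D=\{H\le1\}\subseteq\mathbb R^2$, where each $H$ is a nonnegative convex polynomial. The root has level $m-1$ and $H=0$, so it is the whole plane.

Let $D=\{H\le1\}$ have level $j$, and put $\ell=\ell_{j+1}$ and $\gamma=\Lambda^{j+1}$. Choose a maximal $9\ell$-separated subset of $\partial D$, and extend it to a maximal $9\ell$-separated subset $P_0$ of $D$. For each $p\in P_0$, choose a point of $D$ at distance exactly $3\ell$ from $p$, taking it on $\partial D$ if $p\in\partial D$. Let $P_1$ consist of these points. By connectedness the choice is possible when $\operatorname{diam}D\ge7\ell$, which Lemma 3.2 will verify inductively.

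The set $P_0\cup P_1$ is $3\ell$-separated. For each bit $\sigma$, the set $P_\sigma$ is a $12\ell$-net of $D$, and $P_\sigma\cap\partial D$ is a $12\ell$-net of $\partial D$. For $p\in P_\sigma$ define
$$\mu=\max\Big\{1,\max_{\mathbb B(p;50\ell)}\|\nabla^2H\|\Big\},\qquad f(t)=\Lambda\mu t^2+(t/\ell)^\gamma,\qquad H'=H+f(\|\cdot-p\|). \tag{3.2}$$
The set $D'=\{H'\le1\}$ is a child of $D$ and carries the bit $\sigma$. It satisfies $p\in D'\subseteq D\cap\mathbb B(p;\ell)$. Consequently, the cells of each level $j\ge m$ are compact, have diameter at most $2\ell_j$, and lie at mutual distance at least $\ell_j$.

Let $Y_j(\alpha)$ be the union of the level-$j$ cells whose path from the root carries the bits $\alpha_m,\dots,\alpha_j$. These sets are closed and decrease with $j$. Put
$$C(\alpha):=\bigcap_jY_j(\alpha).$$

Our first lemma says that a point sufficiently deep in a cell has a nearby net point in every half-plane through it.

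**Lemma 3.1.** In the setting of (3.2), let $\|x-p\|\le2\ell$ and $H(x)<1-936\mu\ell^2$. For every unit vector $v$ there is $q\in P_\sigma$ with $\|q-x\|\le44\ell$ and $\langle v,q-x\rangle\ge0$.

*Proof.* Put $r=12\ell$, and choose a unit vector $v'\perp v$ with $\langle\nabla H(x),v'\rangle\le0$. Consider the rectangle of points $x+sv'+tv$ with $r\le s\le3r$ and $|t|\le2r$. It lies in $\mathbb B(x;44\ell)\subseteq\mathbb B(p;50\ell)$. Since $13r^2/2=936\ell^2$, Taylor's formula gives
$$H(x+sv'+tv)<1+t\langle\nabla H(x),v\rangle \tag{3.3}$$
on the rectangle. In particular, $x+2rv'$ is an interior point of $D$.

If $x+2rv'+rv\in D$, any $q\in P_\sigma$ within distance $r$ of this point works. Otherwise some $y=x+2rv'+tv$ with $0<t<r$ lies on $\partial D$, and (3.3) forces $\langle\nabla H(x),v\rangle>0$. Take $q\in P_\sigma\cap\partial D$ within distance $r$ of $y$. Then $q$ is in the rectangle and $H(q)=1$, so (3.3) gives $\langle v,q-x\rangle>0$. ∎

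For a cell $D=\{H\le1\}$ of level $j\ge m$, define
$$\kappa_D(a):=\max\Big\{1,\max_{\mathbb B(a;\Lambda^{-j}\ell_j)}\|\nabla^2H\|\Big\}.$$
The next lemma is the key geometric fact. At a boundary point where $\kappa_D$ is large, it provides a point $q$ well beyond the tangent line. This point prevents distant queries from reaching the strongly curved parts of the cell.

**Lemma 3.2.** Let $D=\{H\le1\}\subseteq Y_j(\alpha)$ be a cell of level $j\ge m$. For every $a\in D$ there are $i\in\{m,\dots,j\}$ and $q\in Y_i(\alpha)$ such that $\|q-a\|\le50\ell_i$ and
$$1-H(a)+\langle\nabla H(a),q-a\rangle\ge\Lambda^{-3j}\kappa_D(a)\ell_i^2. \tag{3.4}$$
Moreover, $\nabla H\ne0$ on $\partial D$ and $\operatorname{diam}D\ge7\ell_{j+1}$.

*Proof.* The last sentence follows from (3.4). Indeed, for $a\in\partial D$ it gives
$$\|\nabla H(a)\|\ge\Lambda^{-3j}\kappa_D(a)\ell_j/50\ge4\kappa_D(a)\ell_{j+1}.$$
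By Taylor's formula, the point $a-7\ell_{j+1}\nabla H(a)/\|\nabla H(a)\|$ then lies in $D$.

We prove (3.4) by induction. Let $D$ have level $j\ge m-1$, and let $D'$ be its child (3.2). Fix $a\in D'$ and write $t=\|a-p\|\le\ell$ and $f=f(t)$. Differentiating (3.2) gives
$$\kappa_{D'}(a)\le(2\Lambda+1)\mu+\gamma^2\ell^{-2}(t/\ell+1/\gamma)^{\gamma-2}. \tag{3.5}$$

*Case 1: $t\ge\ell/2$.* Here $(t/\ell+1/\gamma)^{\gamma-2}\le4(1+2/\gamma)^\gamma(t/\ell)^\gamma\le30(t/\ell)^\gamma$. Hence $\kappa_{D'}(a)\ell^2\le30\gamma^2f$.

Put $\omega=1-H'(a)\ge0$ and $d=\langle\nabla H(a),a-p\rangle$. Convexity gives $d\ge H(a)-H(p)\ge-f-\omega$. Since $tf'(t)\ge2f$, it follows that
$$\langle\nabla H'(a),a-p\rangle\ge d+2f\ge\max\{d,f\}-\omega .$$
Let $x=a+\lambda(a-p)$ with $\lambda=f/(2\max\{d,f\})\in(0,1/2]$. Then $\langle\nabla H'(a),x-a\rangle\ge f/2-\omega$. Using $f\ge\Lambda\mu\ell^2/4$, we also get
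$$H(x)\le H(a)+\lambda d+\mu\ell^2/8\le1-f/2+\mu\ell^2/8<1-936\mu\ell^2 .$$
Lemma 3.1 provides $q\in P_\sigma$ with $\|q-a\|\le45\ell$ and $\langle\nabla H'(a),q-x\rangle\ge0$. This point belongs to a child of $D$ carrying the same bit as $D'$. Furthermore,
$$\omega+\langle\nabla H'(a),q-a\rangle\ge\frac f2\ge\frac{\kappa_{D'}(a)\ell^2}{60\gamma^2}\ge\Lambda^{-3(j+1)}\kappa_{D'}(a)\ell^2 .$$
This is (3.4) for $D'$ with $i=j+1$.

*Case 2: $t<\ell/2$.* Our constants satisfy $\gamma^2\ell^{-2}(3/4)^{\gamma-2}\le1$. Therefore
$$\kappa_{D'}(a)\le3\Lambda\mu,\qquad f\le\Lambda\mu\ell^2,\qquad f'(t)\le2\Lambda\mu\ell .$$
If $D$ is the root, then $\mu=1$ and we take $i=m$ and $q=p$. The left side of (3.4) for $D'$ equals $1-f-tf'(t)\ge1/2$, which suffices.

Otherwise, keep the pair $(i,q)$ that works for $D$ at the same point $a$. We have $\kappa_D(a)\ge\mu$ because $\mathbb B(p;50\ell)\subseteq\mathbb B(a;\Lambda^{-j}\ell_j)$. Replacing $H$ by $H'$ lowers the left side of (3.4) by at most
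$$f+50\ell_if'(t)\le101\Lambda\mu\ell\ell_i\le\tfrac12\Lambda^{-3j}\mu\ell_i^2 .$$
What remains is at least $\tfrac12\Lambda^{-3j}\mu\ell_i^2\ge\Lambda^{-3(j+1)}\kappa_{D'}(a)\ell_i^2$. ∎

We can now state the properties of the sets $C(\alpha)$. It is important that item 2 holds for every $s$, including points far from both sets.

**Proposition 3.3.** The sets $C(\alpha)$ are nonempty and closed. For all $j\ge m$ and $s\in\mathbb R^2$:

1. If $\alpha$ and $\alpha'$ differ at some level at most $j$, then $\operatorname{dist}(C(\alpha),C(\alpha'))\ge\ell_j$.
2. If $\alpha$ and $\alpha'$ agree at all levels below $j$, then $|\operatorname{dist}^2(s,C(\alpha))-\operatorname{dist}^2(s,C(\alpha'))|\le R_j^2$.
3. $\operatorname{dist}(s,C(\alpha))\le R_m$.

*Proof.* Item 1 follows from the separation of the cells. Write $Y_j=Y_j(\alpha)$. We show by induction on $j\ge m-1$ that
$$\operatorname{dist}^2(s,Y_{j+1})\le\operatorname{dist}^2(s,Y_j)+\Lambda^{3(j+1)}\ell^2,\qquad \ell=\ell_{j+1}. \tag{3.6}$$
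If $s\in Y_j$, the left side is at most $144\ell^2$ by the net property. Otherwise $j\ge m$, and a nearest point $a\in Y_j$ lies on the boundary of a cell $D=\{H\le1\}$. Thus $s-a=\lambda\nabla H(a)$ for some $\lambda>0$.

Take $(i,q)$ from Lemma 3.2. The induction hypothesis and (3.1) give
$$\|s-a\|^2\le\operatorname{dist}^2(s,Y_i)+\ell_i^2\le\|s-q\|^2+\ell_i^2 .$$
Expanding the last square yields $2\lambda\langle\nabla H(a),q-a\rangle\le2501\ell_i^2$. By (3.4), $\lambda\kappa_D(a)\le1251\Lambda^{3j}$.

Now choose $p\in P_{\alpha_{j+1}}\cap\partial D$ within distance $12\ell$ of $a$. From $H(p)=H(a)$ we get $\langle\nabla H(a),a-p\rangle\le72\kappa_D(a)\ell^2$. Hence
$$\|s-p\|^2\le\|s-a\|^2+144(\lambda\kappa_D(a)+1)\ell^2\le\|s-a\|^2+\Lambda^{3(j+1)}\ell^2 .$$
Since $p\in Y_{j+1}$, this proves (3.6).

By (3.6), the points of the sets $Y_j$ nearest to $s$ are bounded, and their cluster points lie in $C(\alpha)$. Summing (3.6) therefore gives
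$$\operatorname{dist}^2(s,Y_{j-1})\le\operatorname{dist}^2(s,C(\alpha))\le\operatorname{dist}^2(s,Y_{j-1})+R_j^2 .$$
Items 2 and 3 follow. ∎

### 3.2 The hard instances

Write a point of $\mathbb R^5$ as $(a,b)$, where $a\in\mathbb R^2$ and $b=(h,w)\in\mathbb R^2\times\mathbb R$. The constraint mapping is always
$$c(a,h,w)=a-h .$$
The set $\mathcal X$ is built from the following independent random data.

- A vector $\theta$, uniform on $[0,1]^2$. It defines the linear form $t(b)=w-\langle\theta,h\rangle$, which satisfies $|t(b)|\le\sqrt3\|b\|$.
- For each $j\ge m$, a grid $G_j=u_j+L_j\mathbb Z$, with $u_j$ uniform on $[0,L_j)$.
- For each $j\ge m$, a fair bit on every half-open interval between consecutive points of $G_j$.

Let $\alpha_j(t)$ be the bit of the level-$j$ interval that contains $t$. Define
$$T=\{t:\operatorname{dist}(t,G_j)\ge R_j\text{ for all }j\ge m\},\qquad \mathcal X=\{(a,b):t(b)\in T,\ a\in C(\alpha(t(b)))\}. \tag{3.7}$$
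The starting point $x_0$ is the oracle's answer to the query $0$.

Every realization satisfies the hypotheses of [11] with absolute constants.

**Lemma 3.4.** The set $\mathcal X$ is closed. The orthogonal projector $Q$ onto $V=\{(0,h,\langle\theta,h\rangle):h\in\mathbb R^2\}$ is a projective mapping with $\rho=0$, and all points of $\mathcal K$ are nondegenerate. Moreover, $(\mathcal X,c,x_0)\in\mathcal F(5,B,\nu,2L_m)$ for all $B\ge3$ and $\nu\in(0,1]$.

*Proof.* The set $T$ is closed and each $\alpha_j$ is locally constant on it. So $\mathcal X$ is the intersection of the closed sets $\{(a,b):t(b)\in T,\ a\in Y_j(\alpha(t(b)))\}$.

We have $\mathcal X=Z+V$ with $Z=\mathcal X\cap V^\perp$. This gives $\rho=0$ and $\mathcal N_{\mathcal X}(x)\subseteq V^\perp$. It also shows that $V$ lies in the lineality space of every Clarke tangent cone.

To prove $\mathcal N_{\mathcal X}(x)=V^\perp$, use $(a,t)$ as linear coordinates on $V^\perp$ and fix $z\in Z$. Let $Z_j$ consist of the points of $Z$ that share the level-$j$ cell and the level-$j$ interval of $z$. This set is compact and relatively open in $Z$, and its diameter tends to zero. Any $v\in V^\perp$ is a regular normal to $\mathcal X$ at a maximizer of $\langle v,\cdot\rangle$ over $Z_j$. Letting $j\to\infty$ gives $v\in\mathcal N_{\mathcal X}(z)$. Translation along $V$ covers all points of $\mathcal X$.

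Write $Eh=(0,h,\langle\theta,h\rangle)$. Then $Q=E(E^\top E)^{-1}E^\top$ and $\nabla c^\top E=-I_2$. This proves nondegeneracy and gives
$$\nabla c^\top Q\nabla c=(I_2+\theta\theta^\top)^{-1}\succeq I_2/3,\qquad\|\nabla c\|=\sqrt2 .$$

Finally, each $L_m/L_j$ is an integer, so $T$ omits at most a fraction $\sum_{j\ge m}2\Lambda^{-j}<1$ of $[0,L_m]$. With Proposition 3.3(3), this yields $\|x_0\|^2\le L_m^2+R_m^2$. Hence $\|c(x_0)\|\le2L_m$. ∎

On these instances (1.2) satisfies $\|c(x^+)\|\le3\|c(x)\|^2$. Without its regularization term, it would terminate in one step. In contrast, most projections return a normal with no component in the $b$ variables.

**Lemma 3.5.** If $t(b)\in T$, then for every $s\in\mathbb R^2$,
$$\Pi_{\mathcal X}(s,b)=\Pi_{C(\alpha(t(b)))}(s)\times\{b\}.$$

*Proof.* Let $(a',b')\in\mathcal X$, and put $\alpha=\alpha(t(b))$ and $\alpha'=\alpha(t(b'))$. If $\alpha'=\alpha$, the squared distance from $(s,b)$ to $(a',b')$ is at least $\operatorname{dist}^2(s,C(\alpha))+\|b-b'\|^2$.

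Otherwise let $j$ be the first level at which the addresses differ. A point of $G_j$ separates $t(b)$ from $t(b')$, so $|t(b)-t(b')|\ge2R_j$. By Proposition 3.3(2), the squared distance is at least
$$\operatorname{dist}^2(s,C(\alpha))-R_j^2+\tfrac43R_j^2>\operatorname{dist}^2(s,C(\alpha)).$$
Thus every nearest point has $b'=b$. ∎

### 3.3 Analysis of adaptive queries

The next proposition limits a method to a bounded number of levels per query. Its proof shows that, with high probability, each answer consists of copied bits, fresh random bits, and at most one other bit.

**Proposition 3.6.** Let $i\ge m\ge N\ge1$. Consider a deterministic procedure that makes $N$ adaptive queries $(s_k,b_k)$, with $b_k=(h_k,w_k)$, of which the first is fixed. Put
$$t_k=t(b_k),\qquad e_k=\operatorname{dist}(h_k,C(\alpha(t_k))).$$
Condition on arbitrary values of the bits $\alpha_j(t_1)$ for $m\le j<i$. Then, with probability at least $1-4^{-N}$,
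$$t_k\in T\quad\text{and}\quad e_k\ge\ell_{i+10N}/2\qquad\text{for all }k\le N. \tag{3.8}$$

*Proof.* We give the procedure the entire address $\alpha^k=\alpha(t_k)$, and let it compute the answer from the formula in Lemma 3.5. If all $t_k$ lie in $T$, this run coincides with the true one. It therefore suffices to prove (3.8) for the run with addresses.

We sample the interval bits on demand. Let $\xi_{k,j}$ be independent fair bits, independent of $\theta$ and the grids, except that the bits $\xi_{1,j}$ with $j<i$ take the prescribed values. A level-$j$ interval first visited by query $k$ receives the bit $\xi_{k,j}$. This produces the required conditional law.

*Step 1: reduction to $2^N$ simulated runs.* Put $\eta=\Lambda^{-m}$. Call query $k$ *good* if
$$t_k\in T\qquad\text{and}\qquad|t_k-t_l|\ge\eta\|b_k-b_l\|\quad\text{for all }l<k .$$
For $k\ge2$, let $\Delta_k=\min_{l<k}\|b_k-b_l\|$, and let $\pi(k)$ be the first minimizing index. Let $j_k$ be the least $j\ge m$ with $R_j\le2\Delta_k$, where $j_k=\infty$ if $\Delta_k=0$.

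Suppose that the first $k$ queries are good. For $j<j_k$ we have $|t_k-t_{\pi(k)}|<R_j$ and $t_{\pi(k)}\in T$. So these two points share their level-$j$ interval. For $j>j_k$ and $l<k$, (3.1) gives
$$|t_k-t_l|\ge\eta R_{j_k}/2\ge L_{j_k+1}\ge L_j .$$
So the level-$j$ interval of $t_k$ has not been visited before. Thus $\alpha^1_j=\xi_{1,j}$ for all $j$, and for $k\ge2$ there is a bit $\zeta_k$ with
$$\alpha^k_j=\begin{cases}\alpha_j^{\pi(k)},&j<j_k,\\ \zeta_k,&j=j_k,\\ \xi_{k,j},&j>j_k.\end{cases} \tag{3.9}$$

For each fixed $\zeta\in\{0,1\}^N$, define a simulated run by answering according to these rules, and set $e_k=\operatorname{dist}(h_k,C(\alpha^k))$ in that run. A simulated run depends only on $\xi$, so it is independent of $\theta$ and the grids.

If the actual run has a bad query, some simulated run has the same queries up to and including the first bad one. If all its queries are good, it coincides with a simulated run. We may therefore bound two probabilities for a fixed $\zeta$ and sum over $\zeta$.

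*Step 2: bad queries.* For fixed $t$, we have $\mathbb P(t\notin T)\le\sum_{j\ge m}2\Lambda^{-j}\le3\eta$. For fixed $b=(h,w)\ne0$, we have
$$\mathbb P(|t(b)|<\eta\|b\|)\le12\eta .$$
Indeed, if $\|h\|\le\|b\|/4$, then $|t(b)|\ge\|b\|/2$. Otherwise some coordinate of $h$ has modulus at least $\|b\|/6$, and we integrate over the corresponding coordinate of $\theta$. By independence, a simulated run contains a bad query with probability at most $6N^2\eta$.

*Step 3: progress in a simulated run.* Set $g_0=i$, and let $g_k$ be the least $j\ge g_{k-1}$ with $e_k\ge\ell_j/2$. We claim that, conditionally on the earlier answers,
$$\mathbb P(g_k-g_{k-1}>1+r)\le2^{-r},\qquad r=0,1,2,\dots \tag{3.10}$$
Write $g=g_{k-1}$, so that $e_l\ge\ell_g/2$ for all $l<k$.

Suppose first that $k\ge2$ and $\Delta_k\le\ell_g/12$. By (3.9) and Proposition 3.3(2), the distance functions of $C(\alpha^k)$ and $C(\alpha^{\pi(k)})$ differ by at most $2\Delta_k$. Hence $e_k\ge e_{\pi(k)}-3\Delta_k\ge\ell_g/4$, and $g_k\le g+1$.

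Otherwise, either $k=1$, or $2\Delta_k>\ell_g/6\ge R_{g+1}$ and so $j_k\le g+1$. In both cases the bits $\alpha^k_j$ with $j\ge g+2$ are fresh. By Proposition 3.3(1), all addresses $\alpha$ with $\operatorname{dist}(h_k,C(\alpha))<\ell_{g+1+r}/2$ agree up to level $g+1+r$. The event $e_k<\ell_{g+1+r}/2$ therefore prescribes $r$ fresh bits. This proves (3.10).

By (3.10), the conditional expectation of $(3/2)^{g_k-g_{k-1}-1}$ is at most $\sum_{r\ge1}(3/4)^r=3$. Markov's inequality gives
$$\mathbb P(g_N>i+10N)\le3^N(2/3)^{9N}\le0.08^N .$$

Summing over $\zeta$ and using $m\ge N$, we find that (3.8) fails with probability at most $2^N(6N^2\Lambda^{-N}+0.08^N)\le4^{-N}$. ∎

The lower bound now follows by the averaging argument of Yao [12].

**Theorem 3.7.** There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge5$, $B\ge3$, $\nu\in(0,1]$ and $0<\varepsilon\le\min\{\varepsilon_0,\delta^2\}$,
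$$\operatorname{Comp}(n,B,\nu,\delta,\varepsilon)\ge\frac1{253}\sqrt{\log(1/\varepsilon)} .$$
The bound remains valid on the subclass in which $c$ is linear, $p=2$, and $Q$ is a constant orthogonal projector.

*Proof.* It suffices to treat $n=5$, since we may replace $\mathcal X$ by $\mathcal X\times\mathbb R^{n-5}$. Put $E=\sqrt{\log(1/\varepsilon)/40}$, and choose $\varepsilon_0$ so that $E\ge600$. Let
$$k=\lfloor E/40\rfloor,\qquad N=k+2,\qquad m=\lceil E/\sqrt2\rceil+1 .$$
Then $m\ge N$ and $m+10N+1\le E$. Moreover,
$$2L_m\le2^{-40(m-1)^2}\le\sqrt\varepsilon\le\delta .$$
By Lemma 3.4, every instance (3.7) belongs to the stated subclass.

Take a method with $k$ queries and fix its random seed. Add a first query at $0$, which produces $x_0$, and a last query at its output $\hat x=(s_N,h_N,w_N)$. Apply Proposition 3.6 with $i=m$. On the event (3.8), Lemma 3.5 gives
$$\operatorname{err}(\hat x)=\|s_N-h_N\|+\operatorname{dist}(s_N,C(\alpha(t_N)))\ge e_N>\ell_{m+10N+1}\ge\varepsilon .$$
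Averaging over the seed, we find an instance on which the method succeeds with probability at most $4^{-N}<1/2$. Hence $\operatorname{Comp}>E/40$, and $40\sqrt{40}<253$. ∎

On these instances $\operatorname{err}(x)\le3\operatorname{dist}(x,\mathcal K)$. A lower bound of the same order therefore holds for the distance to the feasible set.

### 3.4 Local iterations on a single instance

In Theorem 3.7 the instance depends on $\varepsilon$. For a stationary iteration, one instance rules out every local order greater than one.

**Corollary 3.8.** Let $\Phi$ be a deterministic measurable rule that takes $x\in\mathbb R^5$, accesses $\mathcal X$ through at most $k$ projections, and returns a point $\Phi(x)$. Then there are a set $\mathcal X$ of the form (3.7), a nondegenerate point $x^*\in\mathcal K$, and points $x_l\in\mathcal X\setminus\mathcal M$ converging to $x^*$, such that
$$\frac{\operatorname{err}(\Phi(x_l))}{\|c(x_l)\|^q}\to\infty\qquad\text{for every }q>1 .$$

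*Proof.* Take $m=N=k+2$, and fix $a^*\in C(0,0,\dots)$. For $w\in[0,1]$, consider the procedure that queries $(a^*,a^*,w)$, applies $\Phi$ to the answer $x_w$, and then queries $\Phi(x_w)$.

For $i\ge m$, let $A_i(w)$ be the event that $\alpha_j(t(a^*,w))=0$ for $m\le j<i$. Its probability is $p_i=2^{m-i}$. Let $A_i'(w)$ be the event that both $A_i(w)$ and (3.8) hold. On $A_i'(w)$, Lemma 3.5 and Proposition 3.3(2) give
$$0<\|c(x_w)\|=e_1\le R_i,\qquad\operatorname{err}(\Phi(x_w))\ge\ell_{i+10N}/2. \tag{3.11}$$

Let $W_i$ be the Lebesgue measure of the set of $w\in[0,1]$ for which $A'_i(w)$ holds. Proposition 3.6 gives $\mathbb EW_i\ge p_i/2$.

The points $t(a^*,w)$ and $t(a^*,w')$ can share a level-$j$ interval only if $|w-w'|<L_j$. If this inequality holds for $s$ levels, then $\mathbb P(A_i(w)\cap A_i(w'))\le2^sp_i^2$. Integrating over $w$ and $w'$ gives
$$\mathbb EW_i^2\le p_i^2\Big(1+\sum_{j\ge m}2^{j-m+2}L_j\Big)\le2p_i^2 .$$
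By the Cauchy–Schwarz inequality, $\mathbb P(W_i>0)\ge1/8$ for every $i$. Hence some realization has $W_i>0$ for infinitely many $i$.

For that realization, choose a point satisfying (3.11) for each such $i$. These points are bounded, so a subsequence converges to some $x^*\in\mathcal K$. Finally, $\ell_{i+10N}/R_i^q\to\infty$ for every $q>1$. ∎

## 4 An alternating projection method with matching complexity

We replace $Q$ in (1.2) by a matrix $S^{-1}$ learned from normal vectors, and we search for a new normal whenever a step fails. The search is the bisection of Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [2, Lemma 3.9], applied to the squared distance; see also [4]. They too use it to produce a cut after a failed step. The reuse of normals from earlier projections appears in [7, 8].

**Lemma 4.1.** Let $x\in\mathcal X$, and let $\beta=2^{-r}$ for an integer $r\ge1$. Suppose that a projection has shown $\operatorname{dist}(x+v,\mathcal X)>\beta\|v\|$. With $2r+1$ further projections, one can find $y\in\mathcal X\cap\mathbb B(x;2\|v\|)$ and a unit vector $u\in\mathcal N_{\mathcal X}(y)$ such that
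$$\langle u,v\rangle\ge\beta^2\|v\|/4 .$$

*Proof.* The function $f(t)=\operatorname{dist}^2(x+tv,\mathcal X)$ has average slope greater than $\beta^2\|v\|^2$ on $[0,1]$. Bisect $2r+1$ times, always keeping a half with the larger average slope. This gives an interval $[t,t+h]$ with $h=\beta^2/2$ and $f(t+h)-f(t)>\beta^2h\|v\|^2$.

Let $y$ be the known projection of $x+tv$, and put $d=x+tv-y$. Then $\|d\|\le\|v\|$ and
$$f(t+h)\le\|d+hv\|^2=f(t)+2h\langle d,v\rangle+h^2\|v\|^2 .$$
Hence $\langle d,v\rangle>\beta^2\|v\|^2/4$, and we take $u=d/\|d\|$. ∎

**Algorithm 1** (one stage, which squares the residual).

*Input:* $z\in\mathcal X$ with $e=\|c(z)\|\in(0,1)$, and an integer $r\ge1$.

1. Set $\beta=2^{-r}$, $J=\nabla c(z)$, $S=I_n$ and $x=z$.
2. While $\|c(x)\|>e^2$:
   - Compute $v=-S^{-1}J(J^\top S^{-1}J)^{-1}c(x)$ and $x^+\in\Pi_{\mathcal X}(x+v)$.
   - If $\|x+v-x^+\|\le\beta\|v\|$, *accept* the step and set $x=x^+$.
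   - Otherwise *reject* it, obtain $u$ from Lemma 4.1, and replace $S$ by $S+\beta^{-12}uu^\top$.
3. Return $x$.

The mapping $Q$ enters only in the analysis, where it supplies a comparison step. We count rejections by the standard determinant potential, as used for example in [1].

**Proposition 4.2.** Consider an instance in $\mathcal F(n,B,\nu,\delta)$, and put $A=\sqrt{B^6+2n}$. Suppose that
$$\mathbb B(z;4Ae)\subseteq U,\qquad B^3(4Ae)^\nu\le\beta^6,\qquad16A^2B^2\beta\le1. \tag{4.1}$$
Then Algorithm 1 stays in $\mathbb B(z;4Ae)$. It rejects fewer than $2n$ steps and accepts at most $\lceil2\log(1/e)/r\rceil$ steps.

*Proof.* We argue by induction over the loop. Suppose that $i$ steps have been accepted and fewer than $2n$ rejected. Suppose also that all stored normals were found at points of $\mathbb B(z;4Ae)$, and that
$$\|c(x)\|\le2^{-i}e,\qquad\|x-z\|\le4Ae(1-2^{-i}).$$

The vector $v$ minimizes $v^\top Sv$ subject to $J^\top v=-c(x)$. One competitor is
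$$v^*=-Q(z)J(J^\top Q(z)J)^{-1}c(x),\qquad\|v^*\|\le B^3\|c(x)\| .$$
A stored normal $u\in\mathcal N_{\mathcal X}(y)$ satisfies $Q(y)u=0$. Therefore
$$|\langle u,v^*\rangle|\le B^2\|Q(z)-Q(y)\|\,\|c(x)\|\le\beta^6\|c(x)\| .$$
It follows that
$$B^{-2}\|c(x)\|^2\le\|v\|^2\le v^\top Sv\le(v^*)^\top Sv^*\le A^2\|c(x)\|^2. \tag{4.2}$$
In particular, $\mathbb B(x;2\|v\|)\subseteq\mathbb B(z;4Ae(1-2^{-i-1}))$. This ball contains every point produced in the current pass.

If the step is accepted, we use $\|\nabla c-J\|\le4ABe$ on that ball and $4Ae\le\beta^6$. They give
$$\|c(x^+)\|\le B\beta\|v\|+8ABe\|v\|\le2AB\beta\|c(x)\|\le\beta^{1/2}\|c(x)\| .$$
This preserves the induction hypothesis and bounds the number of accepted steps.

If the step is rejected, the Cauchy–Schwarz inequality, Lemma 4.1 and (4.2) give
$$u^\top S^{-1}u\ge\frac{\langle u,v\rangle^2}{v^\top Sv}\ge\frac{\beta^4}{16A^2B^2}\ge\beta^5 .$$
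The update therefore multiplies $\det S$ by $1+\beta^{-12}u^\top S^{-1}u\ge\beta^{-7}$. After $2n$ rejections we would have
$$\beta^{-14n}\le\det S\le(1+2n\beta^{-12})^n\le\beta^{-13n},$$
which is impossible. ∎

It remains to balance the costs of accepted and rejected steps.

**Theorem 4.3.** For all $n$, $B$ and $\nu$ there is $\delta_0>0$ with the following property. Take an instance in $\mathcal F(n,B,\nu,\delta)$ with $\delta\le\delta_0$. Starting from $x_0$, apply Algorithm 1 repeatedly with
$$r=\Big\lceil\sqrt{\log(1/e)/n}\Big\rceil ,$$
stopping if the residual vanishes. Then the stage outputs converge to a point of $\mathcal K$. For every $\varepsilon\in(0,1)$, a point $z\in\mathcal X$ with $\|c(z)\|\le\varepsilon$ is found within $24\sqrt{n\log(1/\varepsilon)}$ projections. Consequently, for $n\ge5$, $\delta\le\delta_0$ and $0<\varepsilon\le\delta^2$,
$$\frac1{253}\sqrt{\log(1/\varepsilon)}\ \le\ \operatorname{Comp}(n,B,\nu,\delta,\varepsilon)\ \le\ 24\sqrt{n\log(1/\varepsilon)} .$$

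*Proof.* As $e\to0$, we have $r\to\infty$ and $r=o(\log(1/e))$. So the last two conditions in (4.1) hold for all $e\le\delta_0$, once $\delta_0$ is small.

The stage residuals satisfy $e_{i+1}\le e_i^2$, and stage $i$ stays within $4Ae_i$ of its input. Since $\sum_i4Ae_i\le8A\delta_0\le1/B$ for small $\delta_0$, the first condition in (4.1) holds by induction. The same estimate shows that the outputs converge, and their limit lies in $\mathcal K$.

For small $\delta_0$, a stage with input residual $e$ uses at most
$$2nr+2n(2r+2)\le7\sqrt{n\log(1/e)}$$
projections. The quantity $\log(1/e_i)$ at least doubles at each stage, and only stages with $e_i>\varepsilon$ are needed. Their total cost is at most
$$\frac7{1-2^{-1/2}}\sqrt{n\log(1/\varepsilon)}\le24\sqrt{n\log(1/\varepsilon)} .$$
Taking $\delta_0^2\le\varepsilon_0$, we obtain the lower bound from Theorem 3.7. ∎

For prox-regular sets the bisection is unnecessary, and a bounded number of projections squares the residual.

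**Corollary 4.4.** Consider an instance in $\mathcal F(n,B,\nu,\delta)$ that also satisfies the prox-regularity inequality
$$\langle u,x-y\rangle\le B\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X\cap U\text{ and all unit }u\in\mathcal N_{\mathcal X}(y).$$
If $\delta$ is sufficiently small in terms of $n$, $B$ and $\nu$, each stage can be carried out with at most $2n+\lceil14/\nu\rceil$ projections.

*Proof.* Take $r=\lceil\nu\log(1/e)/7\rceil$. Then $\beta\to0$ as $e\to0$, and $\beta^6\ge2^{-6}e^{6\nu/7}$. So (4.1) holds at every stage, as in the preceding proof.

After a rejection, use $y=x^+$ and $u=(x+v-x^+)/\|x+v-x^+\|$. Since $\|x-x^+\|\le2\|v\|$ and $4B\|v\|\le4ABe\le\beta^6$, we have
$$\langle u,v\rangle=\|x+v-x^+\|-\langle u,x-x^+\rangle\ge\beta\|v\|-4B\|v\|^2\ge\beta^2\|v\|/4 .$$
Thus the conclusion of Lemma 4.1 holds without any further projection. Proposition 4.2 gives the count. ∎

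## 5 Conclusion

We have determined the worst-case local projection complexity of nondegenerate feasibility problems whose projective mapping is Hölder continuous but hidden. In each fixed dimension $n\ge5$ it is $\Theta(\sqrt{\log(1/\varepsilon)})$. Thus the uniform quadratic rate of [11] cannot be recovered from projections alone, even when the projective mapping is constant.

Three questions remain open. First, our bounds differ by a factor of order $\sqrt n$, and the lower bound does not cover $n\le4$. Second, the upper bound uses Hölder continuity, so the complexity may be larger when $Q$ is merely continuous. Third, for methods with memory our lower bound is a worst-case statement at each accuracy. It does not determine the best asymptotic rate such a method can achieve on each individual instance.
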